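# INTERVAL-LIPSCHITZ MAPPINGS AND THE BEST CHOICE OF A LATTICE ORDER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Reiland's subdifferential of a vector-valued mapping requires a lattice order on the range. We ask how far the theory extends if this order is chosen to suit the mapping. Consider the mappings from $\mathbb R^d$ to separable Hilbert space whose derivatives have a given concave modulus of continuity. Each has a subdifferential for some order if and only if the pieces of Fernique's integral over tower-exponential scales are square summable. This is strictly weaker than convergence of the integral. We also find the exact rates of compactness that make compactly Lipschitzian mappings from $\mathbb R^d$ to $L^p$, $1\le p<\infty$, interval-Lipschitz for some order.

KEY WORDS AND PHRASES. Interval-Lipschitz Mapping, Compactly Lipschitzian Mapping, Subdifferential, Banach Lattice, Metric Entropy.

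2020 AMS SUBJECT CLASSIFICATION CODE. Primary: 49J52. Secondary: 46B42, 60G15.

## 1. INTRODUCTION.

This paper locates limits of the order-theoretic nonsmooth analysis of Reiland [1]. We construct mappings that defeat every Banach lattice order on their range at once, and we prove matching positive results.

A mapping is interval-Lipschitz if its difference quotients lie in order intervals, up to a remainder that tends to zero. Reiland replaces the upper limit in Clarke's directional derivative [2] by an order upper limit, as Kusraev [3] and Papageorgiou [4] did for narrower classes. His multiplier rule allows an equality constraint with infinite-dimensional range. Such a constraint does not come with an order, so one is free to choose it. Two questions follow.

The first concerns continuously differentiable mappings, which are interval-Lipschitz for every order [1, Example 2]. Their remainders tend to zero in norm but need not be order bounded. Hence, contrary to [1, Proposition 1], the order upper limit may not exist. How much smoothness makes it exist for *some* order? The second arises from the comparison in [1, Section 2] with Thibault's compactly Lipschitzian mappings [5]. How small must Thibault's compact sets be for the mapping to be interval-Lipschitz for some order?

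The closest earlier work concerns order bounded subsets of $L^2$ and goes back to Vershik and Sudakov [6]. Realizing Hilbert space by Gaussian variables makes a set order bounded under the integral conditions of Fernique [7] and Dudley [8]. For that realization Fernique's condition is sharp (Marcus and Shepp [9]), and Talagrand [10] characterized the sets that become order bounded. Dorogovtsev and Popov [11] studied sets contained in a compact box with respect to some basis. Kashin and Szarek [12] studied the related problem of realizing Gram matrices by bounded functions. We know of no earlier exact smoothness or entropy criterion in which all lattice orders compete.

Section 2 gives two obstructions to order boundedness and a way to construct orders. Section 3 contains the main result. Put $T_0=1$ and $T_{i+1}=2^{T_i}$. For mappings from $\mathbb R^d$ to Hilbert space whose derivatives have a concave modulus $\omega$, the exact answer to the first question is

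$$\sum_{i\ge1}\left(\int_{1/T_{i+1}}^{1/T_i}\frac{\omega(t)\,dt}{t\sqrt{\log(1/t)}}\right)^2<\infty. \tag{1.1}$$

Fernique's condition is (1.1) without the squares, and it is strictly stronger. Section 4 answers the second question for mappings from $\mathbb R^d$ to $L^p$, $1\le p<\infty$, measuring compact sets by the null sequences that generate them. On that scale the choice of order helps only when $p=2$. We also characterize the Banach domains on which the threshold for $p=2$ remains valid.

## 2. ADMISSIBLE ORDERS.

Throughout, $X$ and $V$ are real Banach spaces, $H$ is a separable infinite-dimensional real Hilbert space, and $C$ denotes constants that may vary. The closed absolutely convex hull of $D$ is $\operatorname{aco}D$. For $D\subset H$ we put $h_D(\xi)=\sup_{v\in D}|\langle v,\xi\rangle|$.

DEFINITION 1. An order on $V$ is *admissible* if it makes $V$ a Banach lattice under an equivalent norm. A *basis order* on $H$ is the coordinatewise order of an orthonormal basis.

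Basis orders are order complete, and their order intervals are compact.

REMARK. On a Banach space, every order allowed in [1, Section 3] is admissible. There $V$ is an order complete vector lattice with a closed cone. Its principal ideals are complete in their order unit norms, so order intervals are bounded by the closed graph theorem. The cone is therefore normal. It is also generating, so the Krein–Šmulian theorem shows that $\sup\{\|z\|:|z|\le|x|\}$ is an equivalent lattice norm.

We use the functional calculus of Banach lattices [13, Theorem 1.d.1 and Proposition 1.d.2]. Homogeneous scalar inequalities remain valid, and $\||x|^\theta|y|^{1-\theta}\|\le\|x\|^\theta\|y\|^{1-\theta}$. For finite families and conjugate exponents $s,s'$,

$$\sum x_n^*(x_n)\le\Big\langle\big(\sum|x_n^*|^s\big)^{1/s},\big(\sum|x_n|^{s'}\big)^{1/s'}\Big\rangle. \tag{2.1}$$

Let the $\theta_n$ be independent random signs if $r=2$, and independent standard symmetric $r$-stable variables if $1<r<2$. Khintchine's inequality or stability gives

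$$\big(\sum|x_n|^r\big)^{1/r}\le C_r\,\mathbb E\big|\sum\theta_nx_n\big|. \tag{2.2}$$

The first obstruction is a form of the little Grothendieck theorem.

PROPOSITION 1. Give $H$ an admissible order. Let $x_1,\dots,x_m$ be orthogonal, and let $P$ be the orthogonal projection onto their span. If $[-u,u]$ contains the ellipsoid $\{\sum\lambda_nx_n:\sum\lambda_n^2\le1\}$, then

$$\big(\sum\|x_n\|^2\big)^{1/2}\le C_2\sup_{|v|\le u}\|Pv\|.$$

PROOF. The hypothesis gives $(\sum|x_n|^2)^{1/2}\le u$. Regard $x_n^*=\langle\cdot,x_n\rangle$ as an element of the dual lattice. By (2.1) and (2.2),

$$\sum\|x_n\|^2\le C_2\,\mathbb E\Big\langle\big|\sum\theta_nx_n^*\big|,u\Big\rangle=C_2\,\mathbb E\sup_{|v|\le u}\Big\langle Pv,\sum\theta_nx_n\Big\rangle.$$

Now apply the Cauchy–Schwarz inequality. ∎

The second obstruction uses an interpolation idea familiar from the study of lattice structures; see Kalton [14].

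PROPOSITION 2. Let $1\le p<\infty$, $p\ne2$, and let $(v_n)$ be the unit vector basis of a complemented copy of $\ell_p$ in $V$. If $c_n>0$ and $(c_nv_n)$ is order bounded for some admissible order, then $\sum c_n^p<\infty$.

PROOF. We work with a lattice norm. By complementation, there are biorthogonal functionals $v_n^*\in V^*$ with $\|\sum b_nv_n^*\|\le C\|b\|_{p'}$ for finite sums. By homogeneity it suffices to consider a finite family with $\sum c_n^p=1$ and $|c_nv_n|\le u$, and to bound $\|u\|$ below independently of the family.

Put $x_n=c_nv_n$ and $x_n^*=c_n^{p-1}v_n^*$. If $p<2$, choose $p<r<2$ and $s=2$. If $p>2$, choose $r=2$ and $p'<s<2$. Stable variables have finite moments of every order below their index, so (2.2) yields

$$\big\|\big(\sum|x_n|^r\big)^{1/r}\big\|\le C,\qquad \big\|\big(\sum|x_n^*|^s\big)^{1/s}\big\|\le C.$$

In both cases $r<s'$. Hence

$$\big(\sum|x_n|^{s'}\big)^{1/s'}\le u^{1-r/s'}\Big[\big(\sum|x_n|^r\big)^{1/r}\Big]^{r/s'}.$$

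Now (2.1) gives $1=\sum x_n^*(x_n)\le C\|u\|^{1-r/s'}$. ∎

To order $H$ itself we need an isometry *onto* a lattice. The next result supplies one.

PROPOSITION 3. Let $E$ be $\ell_2$ or $L^2[0,1]$, let $U:H\to E$ be a linear isometric embedding, and let $(e_j)$ be an infinite orthonormal sequence in $H$. There is a unitary $W:H\to E$ such that $W(D)$ is order bounded whenever $U(D)$ is order bounded and $\sum_jh_D(e_j)<\infty$.

PROOF. Let $W=U$ on the orthogonal complement $H_0$ of the $e_j$. Let $(We_j)$ be an orthonormal basis of the infinite-dimensional space $U(H_0)^\perp$. For $v\in D$,

$$|Wv|\le|Uv|+\sum_jh_D(e_j)\,(|We_j|+|Ue_j|),$$

and the series converges in $E$. ∎

Let $G:H\to L^2[0,1]$ be the isometry that sends an orthonormal basis to independent standard Gaussian variables. Put $w(D)=\|\sup_{v\in D}|Gv|\|_2$, with the lattice supremum. This quantity is subadditive under sums of sets, and $w(\operatorname{aco}D)=w(D)$. The Gaussian tail bound and a union bound give the first of the following standard estimates; the second is immediate:

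$$w(\{x_n\})\le C\sup_n\|x_n\|\sqrt{\log(n+1)},\qquad w(D)\le\sqrt{\dim\operatorname{span}D}\;\sup_{v\in D}\|v\|. \tag{2.3}$$

PROPOSITION 4. Let $K\subset H$ be compact and lie in the closed span of mutually orthogonal finite-dimensional subspaces $H_i$, with orthogonal projections $Q_i$. If $\sum_iw(Q_iK)^2<\infty$, then $K$ is order bounded for some basis order.

PROOF. Let $\gamma$ be a standard Gaussian vector in $H_i$. The pair $(\gamma\otimes\gamma,h_K(\gamma)^2)$ has mean $(Q_i,w(Q_iK)^2)$. The mean of a finite-dimensional random vector is a convex combination of finitely many of its values. Absorbing the weights, we obtain finitely many $\varphi\in H_i$ with

$$\sum\varphi\otimes\varphi=Q_i,\qquad\sum h_K(\varphi)^2=w(Q_iK)^2.$$

Collect these vectors for all $i$, and add an orthonormal basis of the orthogonal complement of all the $H_i$. The resulting sequence $(\varphi_l)$ defines an isometry $Uv=(\langle v,\varphi_l\rangle)_l$ into $\ell_2$. The set $U(K)$ is order bounded, because $\sum h_K(\varphi_l)^2<\infty$.

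By compactness, $h_K$ tends to zero along any orthonormal sequence. Apply Proposition 3 to a subsequence along which it is summable. ∎

## 3. GENERALIZED DIRECTIONAL DERIVATIVES AND SUBDIFFERENTIALS.

Write $\Delta f(t,x;y)=t^{-1}[f(x+ty)-f(x)]$.

DEFINITION 2 (Reiland [1]). For $f:X\to V$, with $V$ an order complete vector lattice, put

$$f^\circ(\bar x;y)=\inf_{\varepsilon>0}\ \sup\{\Delta f(t,x;y):\|x-\bar x\|<\varepsilon,\ 0<t\le\varepsilon\}.$$

The subdifferential $\partial f(\bar x)$ is the set of continuous linear $T:X\to V$ with $Ty\le f^\circ(\bar x;y)$ for all $y$.

The infimum is taken over those $\varepsilon$ for which the quotients are order bounded above. If for some $y$ there is no such $\varepsilon$, then $f^\circ(\bar x;y)$ and $\partial f(\bar x)$ are undefined.

Let $I_i=\{k:T_i\le k<T_{i+1}\}$. For a nonnegative sequence $(a_k)_{k\ge1}$ put

$$[a_k]=\Big(\sum_{i\ge0}\Big(\sum_{k\in I_i}a_k\Big)^2\Big)^{1/2}.$$

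A shift by $l$ places moves each index through at most $l$ blocks, so it multiplies this norm by at most $l+1$. Since $\sum_l(l+1)2^{-l/2}<\infty$, it follows for $\rho_k\ge0$ that

$$[2^{k/2}\rho_k]<\infty\iff\Big[2^{k/2}\sum_{j\ge k}\rho_j\Big]<\infty. \tag{3.1}$$

The next result explains the blocks. Scales in one block can be made to act in a common subspace, where their effects add. Scales in distant blocks are forced to act almost orthogonally. The use of sums of finite sets in (b) follows an idea of Gao [15].

PROPOSITION 5. Let $\rho_k\ge0$ for $k\ge1$.

(a) Suppose $[2^{k/2}\rho_k]<\infty$. Let $A_k\subset H$ be finite sets of vectors of norm at most $\rho_k$, with $0\in A_k$ and $\log\#A_k\le C2^k$. Then $K=\{\sum_kz_k:z_k\in A_k\}$ is order bounded for some basis order.

(b) Suppose $[2^{k/2}\rho_k]=\infty$. There are symmetric sets $A_k\subset H$ of vectors of norm at most $\rho_k$, with $0\in A_k$ and $\#A_k\le2^{2^{k-1}-1}$, that have the following property. For every $k_0$ and every admissible order, the finite sums $\sum_{k>k_0}z_k$, $z_k\in A_k$, are not order bounded above.

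PROOF. (a) Put $b_i=\sum_{k\in I_i}2^{k/2}\rho_k$. We have $\rho_k\le C2^{-k/2}$, so $K$ is compact. Let $E_i$ be the span of the $A_k$ with $k<T_{i+1}$, and let $E_{-1}=\{0\}$. Then $\dim E_i\le\exp(CT_{i+2})$.

Let $Q_i$ be the orthogonal projection onto $E_i\ominus E_{i-1}$. It annihilates $A_k$ for $k<T_i$. Estimate $w(Q_iA_k)$ by the first inequality in (2.3) when $T_i\le k<T_{i+3}$, and by the second when $k\ge T_{i+3}$. This gives

$$w(Q_iK)\le C(b_i+b_{i+1}+b_{i+2})+C\exp(CT_{i+2})\,2^{-T_{i+3}/2}.$$

The right side is square summable, so Proposition 4 applies.

(b) Take mutually orthogonal subspaces $H_i$ of dimensions $n_i=2^{T_{i+1}}$. Put $A_k=\{0\}$ for $k\le4$. For $k-4\in I_i$, put $m=2^{k-4}$. Then $m$ divides $n_i$, and $n_i\le2^m$.

Split $H_i$ into $n_i/m$ orthogonal subspaces of dimension $m$. In the unit sphere of each, take a $\frac12$-net with at most $5^m$ points. Let $A_k$ consist of $0$ and all these points multiplied by $\pm\rho_k$. Then

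$$\#A_k\le2\cdot10^m+1\le2^{8m-1}=2^{2^{k-1}-1}.$$

The convex hull of a $\frac12$-net of a unit sphere contains the ball of radius $\frac12$. The norms of the $n_i/m$ components of $v\in H_i$ have sum at most $\sqrt{n_i/m}\,\|v\|$. Hence $\operatorname{conv}A_k$ contains the ball of $H_i$ of radius $\frac12\rho_k\sqrt{m/n_i}$. The sum of these convex hulls over $k-4\in I_i$ therefore contains the ball of $H_i$ of radius

$$r_i=\frac1{8\sqrt{n_i}}\sum_{k-4\in I_i}2^{k/2}\rho_k.$$

Suppose the finite sums in the statement have an upper bound $u$. By symmetry they lie in the convex set $[-u,u]$. This interval then contains the sum of any finitely many of the balls with $T_i>k_0$. In particular it contains the ellipsoid that has $n_i$ semiaxes of length $r_i$ for each of the chosen indices $i$. Proposition 1 gives $\sum_in_ir_i^2<\infty$. After a shift by four places, this contradicts the hypothesis. ∎

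Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Denote by $C^{1,\omega}(\mathbb R^d,H)$ the differentiable mappings for which $\|f'(x)-f'(z)\|\le C\omega(\|x-z\|)$ for some $C$.

THEOREM 1. Let $d\ge1$.

(a) If (1.1) holds, then for every $f\in C^{1,\omega}(\mathbb R^d,H)$ there is a basis order in which $f^\circ(x;y)=f'(x)y$ and $\partial f(x)=\{f'(x)\}$ for all $x,y$.

(b) If (1.1) fails, there is an $f\in C^{1,\omega}(\mathbb R^d,H)$ whose subdifferential is undefined at every point for every admissible order.

PROOF. Put $s_k=2^{-2^k}$. The integral of $t^{-1}(\log(1/t))^{-1/2}$ over $[s_{k+1},s_k]$ is a constant multiple of $2^{k/2}$. For $k\in I_i$ these intervals fill $[1/T_{i+3},1/T_{i+2}]$. By monotonicity of $\omega$ and the shift estimate, (1.1) is equivalent to

$$[2^{k/2}\omega(s_k)]<\infty. \tag{3.2}$$

(a) Let $\pi_k$ round each coordinate down to a multiple of $s_k$, so that $\pi_{k-1}\pi_k=\pi_{k-1}$. Write $D_jf$ for the partial derivatives, and put

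$$A_k=\{0\}\cup\{D_jf(\pi_kx)-D_jf(\pi_{k-1}x):x\in[-k,k]^d,\ 1\le j\le d\}.$$

Then $\log\#A_k\le C2^k$, and the elements of $A_k$ have norm at most $C\omega(s_{k-1})$. Choose the basis order given by Proposition 5(a). For $x\in[-k,k]^d$, telescoping gives $D_jf(x)\in D_jf(\pi_kx)+K$. The first term takes only finitely many values. Thus the partial derivatives are order bounded on bounded sets.

The quotient $\Delta f(t,x;y)$ is an average of values of $f'(\cdot)y$. So the suprema in Definition 2 exist. In a basis order, suprema and infima are computed coordinatewise. Each coordinate of $f$ is continuously differentiable, and hence $f^\circ(x;y)=f'(x)y$. The formula for $\partial f(x)$ follows.

(b) Put $\rho_k=\omega(s_k)-\omega(s_{k+1})$ if this difference is at least $2^{-k}$, and $\rho_k=0$ otherwise. The discarded terms have finite weighted norm. By (3.1) and the failure of (3.2), we therefore have $[2^{k/2}\rho_k]=\infty$. Take the sets $A_k$ of Proposition 5(b).

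Define a continuous $\phi_k:\mathbb R\to H$ of period $s_{k-1}$ as follows. Divide $[0,s_{k-1}]$ into $2^{2^{k-1}}$ intervals of length $s_k$. On every second interval let $\phi_k$ be constant, so that these constant values run through all of $A_k$. On the remaining intervals interpolate linearly. Then $\|\phi_k\|\le\rho_k$, and $\phi_k$ has Lipschitz constant at most $2\rho_k/s_k$. Set

$$F=\sum_{k\ge1}\phi_k,\qquad f(x)=\int_0^{x_1}F(t)\,dt.$$

We first estimate an increment of $F$ over a distance $t>0$. The terms with $s_k\le t$ contribute at most $2\omega(t)$. Let $l$ be the largest index with $s_l>t$ and $\rho_l\ne0$, if there is one. Since $\rho_l\ge2^{-l}\ge s_{l-1}$ and $s_l=s_{l-1}^2$,

$$\sum_{k<l}\frac{\rho_k}{s_k}\le\frac{\omega(1)}{s_{l-1}}\le\omega(1)\frac{\rho_l}{s_l}.$$

The remaining terms thus contribute at most $Ct\,\omega(s_l)/s_l$, which is at most $C\omega(t)$ by concavity. So $f\in C^{1,\omega}(\mathbb R^d,H)$.

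Now suppose that, for some admissible order, the quotients of $f$ in the first coordinate direction are bounded above near some point. The positive cone is closed, so $F$ is bounded above on an interval $J$. Choose $k_0$ so that $J$ contains an interval $[js_{k_0},(j+1)s_{k_0}]$ with $j$ an integer. The range of $\phi_1+\dots+\phi_{k_0}$ lies in the convex hull of a finite set, and so is order bounded. Hence $\sum_{k>k_0}\phi_k$ is bounded above on $J$.

Each interval on which we made $\phi_k$ constant is a full period of $\phi_{k+1}$. By choosing nested closed intervals, we see that $\sum_{k>k_0}\phi_k$ takes on $J$ every finite sum $\sum_{k>k_0}z_k$ with $z_k\in A_k$. This contradicts Proposition 5(b). ∎

EXAMPLE 1. If $\omega(t)=(\log\frac1t)^{-1/2}(\log\log\frac1t)^{-\beta}$ near zero, then $2^{k/2}\omega(s_k)$ is comparable to $k^{-\beta}$. So (1.1) holds exactly when $\beta>1$.

EXAMPLE 2. Condition (1.1) is strictly weaker than Fernique's. Put $\rho_k=2^{-k/2}/i$ if $k=T_i$ with $i\ge1$, and $\rho_k=0$ otherwise. Let $\omega(t)=\sum_j\rho_j\min(1,t/s_j)$. Then

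$$\rho_k\le\omega(s_k)\le\sum_{j\ge k}\rho_j+Cs_{k-1}.$$

Since $\sum i^{-2}<\infty$, (3.1) gives (3.2). But $\sum_k2^{k/2}\omega(s_k)\ge\sum1/i=\infty$, so Fernique's integral diverges.

EXAMPLE 3. Let $V$ be $\ell_p$ or $L^p[0,1]$, with $1<p<\infty$ and $p\ne2$. Here even Hölder continuity of the derivative can be insufficient. Index a normalized disjoint sequence $(v_I)$ by the dyadic subintervals of $[0,1]$. Let $\Lambda_I$ be the tent function of height one on $I$. Let $f$ be a primitive of the periodic extension of

$$F=\sum_I|I|^{1/p}\Lambda_Iv_I.$$

Its increments over a distance $t$ are at most $C\sum_k2^{-k/p}\min(1,2^kt)\le Ct^{1/p}$.

The vector $|I|^{1/p}v_I$ is the value of $F$ at the midpoint of $I$ minus the mean of its values at the endpoints. If $\partial f$ were defined at some point for some admissible order, $F$ would be order bounded on an interval $J$. The same would then hold for these vectors with $I\subset J$. Since $\sum_{I\subset J}|I|=\infty$, Proposition 2 excludes this.

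The exponent $1/p$ is sharp. If the derivative of a curve is Hölder of exponent $\alpha>1/p$, the moduli of its tent coefficients at level $k$ on a unit interval have a supremum of norm $O(2^{k/p-k\alpha})$ in the usual order. Summing over $k$ shows that the derivative is locally order bounded.

The argument for Theorem 1 also gives an exact entropy criterion. Let $e_k(K)$ be the infimum of the radii for which $2^{2^k}$ balls cover $K$. Dudley's condition is $\sum_k2^{k/2}e_k(K)<\infty$.

PROPOSITION 6. Let $(\varepsilon_k)$ be a nonincreasing null sequence. If $[2^{k/2}\varepsilon_k]<\infty$, every compact $K\subset H$ with $e_k(K)\le\varepsilon_k$ for all $k$ is order bounded for some basis order. Otherwise some such $K$ is order bounded for no admissible order.

PROOF. Choose $(\varepsilon_k+2^{-k})$-nets $N_k$ of $K$ with at most $2^{2^k}$ points. Put $A_1=N_1\cup\{0\}$. For $k\ge2$, let $A_k$ consist of $0$ and the elements of $N_k-N_{k-1}$ of norm at most $2(\varepsilon_{k-1}+2^{1-k})$. Then $K\subset\sum_kA_k$, and Proposition 5(a) proves the first assertion.

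For the second, put $\rho_1=0$ and $\rho_k=\varepsilon_{k-1}-\varepsilon_k$ for $k\ge2$. By (3.1), Proposition 5(b) applies. Let $K=\sum_kA_k$. The set $A_1+\dots+A_k$ has at most $2^{2^k}$ points and is an $\varepsilon_k$-net of $K$. ∎

## 4. COMPACTLY LIPSCHITZIAN MAPPINGS.

DEFINITION 3 (Reiland [1]). The mapping $f:X\to V$ is *interval-Lipschitz* at $\bar x$ if

$$\Delta f(t,x;y)\in[m(y),M(y)]+r(t,x;y)$$

for $x$ near $\bar x$, $y$ near $0$ and small $t>0$. Here $r(t,x;y)\to0$ as $t\downarrow0$ and $x\to\bar x$, for each such $y$.

Thibault's definition has compact sets in place of the intervals. By Grothendieck's compactness principle, every compact set lies in the closed convex hull of a null sequence. This suggests a quantitative version.

DEFINITION 4. Let $(c_n)$ be a positive nonincreasing null sequence, and let $f$ be Lipschitz near $\bar x$. We say that $f$ is *compactly Lipschitzian with rate* $(c_n)$ at $\bar x$ if for each $y\in X$ there are $x_n\in V$ with $\|x_n\|=O(c_n)$ such that

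$$\operatorname{dist}(\Delta f(t,x;y),\operatorname{aco}\{x_n\})\to0\qquad(t\downarrow0,\ x\to\bar x).$$

Let $\Gamma(y)$ be the set of cluster points of these quotients. It is a nonempty compact subset of $\operatorname{aco}\{x_n\}$, and the distance from the quotients to $\Gamma(y)$ tends to zero. Also $\Gamma(\lambda y)=\lambda\Gamma(y)$ for $\lambda>0$. Order intervals are closed, so for any admissible order

$$f\text{ is interval-Lipschitz at }\bar x\iff\text{every }\Gamma(y)\text{ is order bounded}. \tag{4.1}$$

Call a countable family of vectors or scalars *thin* if, for some $C$, at most $\exp(C/\varepsilon^2)$ of its members have norm greater than $\varepsilon$, for all $0<\varepsilon<1$. Equivalently, its nonzero members can be listed with norms $O(1/\sqrt{\log(n+1)})$.

THEOREM 2. The following are equivalent for a Banach space $X$.

(a) Every $f:X\to H$ that is compactly Lipschitzian with rate $c_n=1/\sqrt{\log(n+1)}$ at a point is interval-Lipschitz there for some admissible order.

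(b) There is no sequence of unit vectors $a_j\in X^*$ such that $(a_j(y))_j$ is thin for every $y\in X$.

PROOF. Assume (b), and let $f$ be as in (a). Put $D(y)=\Gamma(y)-\Gamma(y)$. Take an orthonormal sequence $(e_j)$, and put $g_j=\langle f,e_j\rangle$. In terms of Clarke's scalar derivative,

$$q_j(y):=h_{D(y)}(e_j)=g_j^\circ(\bar x;y)+g_j^\circ(\bar x;-y).$$

Thus $q_j$ is a continuous seminorm on $X$.

Fix $y$ and its sequence $(x_n)$. Then $q_j(y)\le2\sup_n|\langle x_n,e_j\rangle|$. By Bessel's inequality, the number of $j$ for which this supremum exceeds $\varepsilon$ is at most $\varepsilon^{-2}\sum_{\|x_n\|>\varepsilon}\|x_n\|^2$. Hence $(q_j(y))_j$ is thin.

Suppose $\|q_j\|>\delta>0$ for infinitely many $j$. The Hahn–Banach theorem gives functionals $a_j$ with $|a_j|\le q_j$ and $\|a_j\|>\delta$ for those $j$. Normalizing them contradicts (b). So $\|q_j\|\to0$, and after passing to a subsequence we have $\sum_j\|q_j\|<\infty$.

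By (2.3), every $G(D(y))$ is order bounded. Proposition 3 now gives a single admissible order in which every $D(y)$ is order bounded. Each $\Gamma(y)$ lies in a translate of $D(y)$, so (4.1) proves (a).

Conversely, suppose a sequence $(a_j)$ as described in (b) exists. Let $K_j$ run through all the sets $\{c_1z_1,\dots,c_mz_m\}$, where $m\ge1$ and the $z_n$ belong to a fixed countable dense subset of the unit sphere of $H$. List the pairs $(j,v)$ with $v\in K_j$ as $(j(i),v_i)$, repeating each infinitely often.

Choose disjoint open balls $B_i\subset X$ shrinking to $0$, with centers $b_i$. Let $\chi_i:X\to[0,1]$ be Lipschitz, zero off $B_i$, and equal to one near $b_i$. Choose $\delta_i>0$ with $\delta_i\operatorname{Lip}\chi_i\le2^{-i}$, and put

$$f(x)=\sum_i\delta_i\chi_i(x)\sin\!\big(a_{j(i)}(x-b_i)/\delta_i\big)\,v_i.$$

At most two terms contribute to any quotient $\Delta f(t,x;y)$. The coefficient of $v_i$ in it has modulus at most $|a_{j(i)}(y)|+2^{-i}\|y\|$. So $f$ is Lipschitz, and its quotients lie in

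$$4\operatorname{aco}\Big(\bigcup_ja_j(y)K_j\ \cup\ \{2^{-i}\|y\|v_i:i\ge1\}\Big).$$

The family of products $(a_j(y)c_n)_{j,n}$ is thin, because both factors are bounded and thin. Hence $f$ has rate $(c_n)$ at $0$. Differentiating at the points $b_i$ shows that $\Gamma(y)\supset a_j(y)K_j$ for every $j$.

Fix any admissible order, and put $\kappa_j=\|\sup_{v\in K_j}|v|\|$. An infinite-dimensional Banach lattice contains a disjoint sequence $(z_n)$, which we normalize in $H$. For all signs, $\sup_{n\le m}|c_nz_n|=|\sum_{n\le m}\pm c_nz_n|$. Averaging over the signs shows that this element has norm at least a constant times $(\sum_{n\le m}c_n^2)^{1/2}$. By density and continuity of the lattice operations, $(\kappa_j)$ is unbounded.

The uniform boundedness principle gives a $y$ for which $(\kappa_ja_j(y))$ is unbounded. Then $\Gamma(y)$ is not order bounded, and (a) fails by (4.1). ∎

REMARKS. 1) A sequence as described in (b) is weak* null, so (b) holds in finite dimensions. It also holds for $c_0$. Indeed, a normalized weak* null sequence in $\ell_1$ has a subsequence whose $j$th term is within $2^{-j}$ of the $j$th term of a disjoint, finitely supported, normalized sequence. Along it, $(a_j(y))$ can be any null sequence, up to an error $O(2^{-j})$. The coordinate functionals show that (b) fails for $\ell_q$, $1\le q<\infty$.

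2) For $X=\ell_2$ the counterexample works even with $c_n=n^{-1/2}$, because at most $\|y\|^2/\varepsilon^2$ of the numbers $|y_j|n^{-1/2}$ exceed $\varepsilon$. Any square summable rate suffices for every basis order. So on this domain the choice of order does not improve the critical power.

THEOREM 3. Let $V$ be $\ell_p$ or $L^p[0,1]$, with $1\le p<\infty$, and let $d\ge1$. Consider the mappings $\mathbb R^d\to V$ that are compactly Lipschitzian with rate $(c_n)$ at $\bar x$.

(i) If $p\ne2$, each is interval-Lipschitz at $\bar x$ for some admissible order if and only if $\sum c_n^p<\infty$. In that case the usual order works.

(ii) If $p=2$, each is interval-Lipschitz at $\bar x$ for some admissible order if and only if $\sup_nc_n\sqrt{\log n}<\infty$.

(iii) If $p=2$, each is interval-Lipschitz at $\bar x$ for some admissible order with compact order intervals if and only if $c_n\sqrt{\log n}\to0$.

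When a condition fails, one Lipschitz mapping has rate $(c_n)$ at every point and is a counterexample at every point.

PROOF. We begin with sufficiency. In (i), the element $(\sum|x_n|^p)^{1/p}$ of $V$ bounds $\operatorname{aco}\{x_n\}$. Part (ii) follows from Theorem 2.

For (iii), interleave the sequences belonging to the $d$ coordinate directions. This gives one sequence with $\|x_n\|\sqrt{\log(n+1)}\to0$. Put $K=\operatorname{aco}\{x_n\}$. Splitting an increment into coordinate steps gives $\Gamma(y)\subset\|y\|_1K$. If $P_m$ are the partial sum projections of an orthonormal basis, then

$$\sup_n\|(I-P_m)x_n\|\sqrt{\log(n+1)}\to0\qquad(m\to\infty).$$

By (2.3), the basis can be cut into finite blocks whose projections satisfy $w(Q_iK)\le C2^{-i}$. Apply Proposition 4 and (4.1).

For necessity, we first realize an arbitrary sequence $(x_n)$ with $\|x_n\|\le c_n$. Choose disjoint measurable sets $S_n\subset\mathbb R$, each meeting every interval in positive measure. Define

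$$g(t)=\int_0^t\sum_n1_{S_n}(s)\,x_n\,ds,$$

and let $f$ be $g$ composed with the first coordinate. All quotients of $g$ lie in $\operatorname{aco}\{x_n\}$, so $f$ has rate $(c_n)$ everywhere. Also $g'=x_n$ almost everywhere on $S_n$. Thus, at every point, the cluster set in the first coordinate direction contains all the $x_n$. By (4.1), it remains to choose a sequence that lies in no order interval of the kind in question.

In (i), take $x_n=c_nv_n$ with $(v_n)$ normalized and disjoint, and use Proposition 2.

In (ii) and (iii), monotonicity of $(c_n)$ gives integers $2\le m_1<m_2<\cdots$ such that, with $\rho_i=c_{6^{m_i}}$, the numbers $\rho_i\sqrt{m_i}$ tend to infinity in (ii) and stay bounded away from zero in (iii). Take mutually orthogonal subspaces $H_i$ of dimensions $m_i$, with projections $Q_i$. In the unit sphere of each take a $\frac12$-net with at most $5^{m_i}$ points, and multiply it by $\rho_i$. List these sets consecutively as $(x_n)$. Since $\sum_{j\le i}5^{m_j}\le6^{m_i}$, we have $\|x_n\|\le c_n$.

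If all $x_n$ lie in $[-u,u]$, this interval contains the ball of $H_i$ of radius $\rho_i/2$. Proposition 1 gives

$$\rho_i\sqrt{m_i}\le2C_2\sup_{|v|\le u}\|Q_iv\|.$$

The right side is bounded, and it tends to zero if $[-u,u]$ is compact. This is a contradiction in both cases. ∎

REMARK. The compactness assertion of [1, Theorem 1] assumes compact order intervals. At the rate $1/\sqrt{\log(n+1)}$, Theorem 3 gives a compactly Lipschitzian curve in $H$ that is interval-Lipschitz for some admissible order, but for none that satisfies this assumption.

## 5. SUMMARY.

For mappings from $\mathbb R^d$ to $H$, condition (1.1) on a concave modulus of continuity of the derivative is exactly what guarantees a lattice order in which the subdifferential exists. When it holds, an orthonormal basis supplies the order. When it fails, one continuously differentiable mapping defeats all admissible orders at all points. Proposition 6 is the corresponding entropy criterion.

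For compactly Lipschitzian mappings from $\mathbb R^d$ to $L^p$, $1\le p<\infty$, the exact conditions on the rate are $\sum c_n^p<\infty$ for $p\ne2$ and $c_n=O(1/\sqrt{\log n})$ for $p=2$. Theorem 2 identifies the domains on which the latter rate suffices. For smooth curves in $L^p$, $1<p<\infty$, $p\ne2$, we have found only the critical Hölder exponent. The exact condition on a general modulus is left open in that case.
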